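# Minimax Regret Exponents for Contextual Bandits and Pricing with Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose mean reward is a sum of a fixed number of unknown $\beta$-Hölder functions, each of $g$ variables. The action sets are arbitrary and change from round to round. We show that the minimax regret is $T^{\frac{\beta+g}{2\beta+g}+o(1)}$, the exponent of a single component. For univariate Lipschitz components, this lowers the exponent available from existing methods from $3/4$ to $2/3$. Our policy adapts the discretization and layered data partitioning used by Gong, You and Zhang for dynamic pricing, whose bias analysis needs action vectors with one nonzero entry. We remove that restriction with an online spanning theorem: any sequence of $d^{1+o(1)}$ bounded $s$-sparse vectors in $\mathbb R^d$ contains one that is, up to polynomially small error, a combination of its *predecessors* with $\ell_1$ weight $d^{o(1)}$. The resulting subpolynomial loss in sparse linear models cannot be made polylogarithmic, even for $s=3$. The same theorem shows that noiseless contextual pricing with additive valuations has minimax regret $T^{\frac{g}{\beta+g}+o(1)}$.

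## 1 Introduction

Additive models are a standard response to the curse of dimensionality. In regression, a sum of smooth univariate functions can be estimated at the univariate rate (Stone, 1985). Cai and Pu (2022) proved the analogous statement for bandits on a fixed cube, where each coordinate can be chosen separately.

Many decisions do not separate. A budget couples the coordinates of an action, and a context determines which actions are available. A seller who posts one price fixes, all at once, its distance to every competitor's price. The learner then observes only sums of components, at combinations it does not control, and must judge actions it has never played.

Discretization turns this problem into a linear bandit with $d$ features and approximation error $\varepsilon$. General linear bandit algorithms pay $\varepsilon\sqrt d\,T$ for that error, which is unavoidable for general features (Lattimore et al., 2020). For two Lipschitz components, they give regret $T^{3/4}$, the same as ignoring additivity. The lower bound is $T^{2/3}$. To our knowledge, this gap has remained open.

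Gong et al. (2024) closed a gap between the same exponents in contextual pricing with one unknown curve. They share a grid across contexts and divide the data into layers to obtain sharp confidence bounds. Each of their action vectors has one nonzero entry, so their estimates are averages and bias is never amplified. We extend this approach to several curves. Averages are replaced by signed combinations of past rewards, and our main work is to prove that combinations of small total weight become available quickly, whatever the order of the actions.

### 1.1 Contributions

**The minimax exponent for additive rewards.** We attain regret $T^{\frac{\beta+g}{2\beta+g}+o(1)}$ for every sequence of action sets fixed in advance (Theorem 3). The exponent is optimal, and the policy does not need the Hölder constant. Table 1 compares it with existing methods.

*Table 1. Regret for $p$ components, omitting logarithms. The first four rows specialize the cited methods to unweighted additive rewards.*

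| Method | Regret | Restriction |
|---|---|---|
| Liu et al. (2021) | $T^{\frac{\beta+pg}{2\beta+pg}}$ | Fixed cube |
| Cai and Pu (2022) | $T^{\frac{\beta+1}{2\beta+1}}$ | Fixed cube, $g=1$ |
| Foster and Rakhlin (2020) | $\sqrt A\,T^{\frac{\beta+g}{2\beta+g}}$ | $A$ actions per round, $\beta>g/2$ |
| Takemura et al. (2021) | $T^{\frac12+\frac{g}{4\beta}}$ | Sublinear only if $\beta>g/2$ |
| Theorem 3 | $T^{\frac{\beta+g}{2\beta+g}+o(1)}$ | None of these |

**An online spanning theorem.** Theorem 1 bounds the length of a sequence of sparse vectors in which no vector can be stably expressed through earlier ones. The order requirement is what lets us handle changing contexts. It does not follow from the existence of a light linear dependency, because the last vector of that dependency may have a negligible coefficient. For fixed sparsity, the theorem replaces the amplification factor $\sqrt d$ by $(dT)^{o(1)}$ (Theorem 2). Theorem 4 shows that a loss of $\exp(\Omega(\sqrt{\ln d}))$ is necessary.

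**Noiseless contextual pricing.** Combining Theorem 1 with uniformly random prices, we determine the minimax exponent for selling to a buyer with an additive smooth valuation (Theorem 5).

### 1.2 Related Work

**Layered data partitioning.** The technique is due to Auer (2002) and Chu et al. (2011). Takemura et al. (2021) showed that it tolerates unknown misspecification. Gong et al. (2024) combined it with $\ell_1$–$\ell_\infty$ control of the bias for one-hot actions, and Gong et al. (2026) treated smoother noise distributions. Our layer-by-layer regret argument follows these works. The precision check and the bound on layer sizes are different.

**Amplification of misspecification.** Du et al. (2020) and Lattimore et al. (2020) identified the $\sqrt d$ barrier, and the latter also studied how it depends on the feature matrix. Dong and Yang (2023) assume a sparse *parameter* and use a number of queries exponential in its sparsity. Our parameter is unrestricted. Maran and Szepesvári (2025, 2026) obtain sharper amplification bounds in regression and kernelized optimization. We know of no such bound for arbitrary sequences of sparse features.

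**Spanners and expansion.** For graphs, Theorem 1 is the greedy spanner argument of Althöfer et al. (1993). The localization of electrical flows (Schild et al., 2018) is a related statement. Our proof borrows the extremal choice of an expanding subgraph (Komlós and Szemerédi, 1996), the link between small-set expansion and few large eigenvalues (Arora et al., 2010), and Nash's (1958) iteration. It also uses dyadic triangular decomposition (Kwapień and Pełczyński, 1970) and the pattern of successive subspace correction (Xu, 1992).

### 1.3 Notation and organization

We write $[n]=\{1,\dots,n\}$. A vector is *$s$-sparse* if it lies in $[-1,1]^d$ and has at most $s$ nonzero entries. For matrices, $\|M\|$ is the spectral norm, and $|M|\le M'$ is meant entrywise.

Section 2 states the model, Section 3 gives the policy, and Section 4 analyzes its regret. Section 5 treats pricing. All proofs are in the Appendix.

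## 2 Problem Formulation

Fix integers $p,g\ge1$, a smoothness $\beta>0$ and a horizon $T\ge2$. An action is a tuple $a=(u_i,z_i)_{i\in[p]}$ with weights $u_i\in[-1,1]$ and locations $z_i\in[0,1]^g$. Its mean reward is
$$\mu(a)=\sum_{i=1}^p u_i f_i(z_i),$$
where the $f_i$ are unknown. Taking $u_i=1$ gives the usual additive model. The locations may be any known functions of the context and the decision, so overlapping groups of variables are included.

In round $t$, the learner sees a nonempty set $\mathcal A_t$, chooses $a_t\in\mathcal A_t$ and observes $r_t=\mu(a_t)+\xi_{t,a_t}$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sup_{a\in\mathcal A_t}\mu(a)-\mu(a_t)\Big).$$

**Assumption 1 (Oblivious Environment).** The sets $\mathcal A_t$ and the laws of $\xi_{t,a}$ are fixed before play. The noise is centered, $1$-sub-Gaussian and independent across rounds. Every available action has $|\mu(a)|\le1$.

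**Assumption 2 (Hölder Components).** Let $\beta_0=\lceil\beta\rceil-1$. The derivatives of each $f_i$ of order at most $\beta_0$ are bounded by $L$. Those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $L$.

No diversity is required of the action sets, and the components need not be identifiable.

## 3 The Algorithm

The policy represents each action by a sparse vector. It estimates an action's reward only when that vector is a light combination of earlier ones. Otherwise it plays the action and records the result in one layer of data.

### 3.1 Discretization of the Components

Divide $[0,1]^g$ into $N^g$ equal cubes, and let $c_Q$ be the center of cube $Q$. For each $i$, each $Q$ and each multi-index $|\alpha|\le\beta_0$, define the feature
$$x_{i,Q,\alpha}(a)=u_i\,(z_i-c_Q)^\alpha\,\mathbb I\{z_i\in Q\}.$$
The vector $x(a)$ is $s$-sparse in dimension $d$, where $s=p\binom{\beta_0+g}{g}$ and $d=sN^g$. Let $\theta$ collect the Taylor coefficients of the $f_i$ at the centers. Taylor's theorem gives
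$$|\mu(a)-\theta^\top x(a)|\le\varepsilon, \tag{1}$$
with $\|\theta\|_\infty\le L$ and $\varepsilon=O(LN^{-\beta})$.

We also keep only one action of $\mathcal A_t$ from each cell of a grid with mesh $T^{-1/\min(\beta,1)}$. This costs $O(L)$ regret in total. It leaves at most $A$ actions per round, where $\ln A=O(\ln T)$. Until Theorem 3, we use only sparsity, (1) and Assumption 1.

### 3.2 Extrapolation from Past Rounds

A vector $x$ is *$(\Lambda,\zeta)$-spanned* by $(x_\tau)_{\tau\in\Psi}$ if some $y\in\mathbb R^\Psi$ satisfies
$$\|y\|_1\le\Lambda,\qquad \Big\|x-\sum_{\tau\in\Psi}y_\tau x_\tau\Big\|_2\le\zeta. \tag{2}$$

**Theorem 1 (Online Spanning).** *For every $s\ge1$ there is a constant $C_s$ with the following property. Let $n\ge\max(d,2)$ and*
$$\Lambda_s(n)=\exp\big(C_s(\ln n)^{1-1/(4s^2)}\big).$$
*Every sequence of at least $d\Lambda_s(n)$ $s$-sparse vectors in $\mathbb R^d$ has a member that is $(\Lambda_s(n),1/n)$-spanned by its predecessors.*

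**Remark 1.** For two unweighted Lipschitz components, the vectors are edges of a bipartite multigraph on $d$ vertices. Any $2d$ edges contain a cycle of length $O(\ln d)$, and its last edge is an alternating sum of the others. For three components, dependencies among so few vectors need not exist.

The general proof passes to a subsequence whose coordinate-sharing structure expands at every level. It then removes the data matrix by repeated local regressions, each using only earlier rows. Expansion keeps the product of these regressions small in $\ell_1$ norm.

From now on, set $\Lambda=\Lambda_s(dT)$ and $\zeta=1/(dT)$. A *$\gamma$-certificate* for $x$ from $\Psi$ is a vector $y$ satisfying (2) and $\|y\|_2\le\gamma$. The certificate of least Euclidean norm solves a convex program. Writing $x_\tau=x(a_\tau)$, any certificate for $x(a)$ satisfies
$$\Big|\mu(a)-\sum_\tau y_\tau\mu(a_\tau)\Big|\le b:=(1+\Lambda)\varepsilon+\|\theta\|_\infty/T. \tag{3}$$
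Thus $\|y\|_1$ controls the bias and $\|y\|_2$ controls the noise.

**Lemma 1.** *If a round is added to $\Psi$ only when its vector has no $\gamma$-certificate from the current $\Psi$, then $|\Psi|\le\lceil\Lambda^2/\gamma^2\rceil\, d\Lambda$.*

### 3.3 Layered Data Partitioning

Given $\delta\in(0,1)$, let $S=\lceil\log_2T\rceil$, $\iota=2\ln(2AST/\delta)$ and $\gamma_\ell=2^{-\ell}/\sqrt\iota$. Fix an ordering of each action set.

> **Algorithm 1 (Layered elimination with certificates).** Start with $\Psi^1=\dots=\Psi^S=\emptyset$. In round $t$, put $\mathcal A_{t,1}=\mathcal A_t$. For $\ell=1,\dots,S$:
>
> 1. *Exploration.* If some action in $\mathcal A_{t,\ell}$ has no $\gamma_\ell$-certificate from $\Psi^\ell$, play the first such action, add $t$ to $\Psi^\ell$ and end the round.
> 2. *Estimation.* For each $a\in\mathcal A_{t,\ell}$, take its least-norm certificate $y$ and set $\hat\mu_{t,\ell}(a)=\sum_\tau y_\tau r_\tau$.
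> 3. *Elimination.* Let $\mathcal A_{t,\ell+1}$ contain the actions of $\mathcal A_{t,\ell}$ whose estimate is within $2^{1-\ell}$ of the largest.
>
> If all layers are passed, play the first action of $\mathcal A_{t,S+1}$.

Neither $\varepsilon$ nor $L$ is an input. As in Gong et al. (2024), the bias allowance is the same for all actions and drops out of comparisons.

**Lemma 2.** *With probability at least $1-\delta$, every estimate computed by Algorithm 1 satisfies $|\hat\mu_{t,\ell}(a)-\mu(a)|\le2^{-\ell}+b$.*

## 4 Regret Analysis

### 4.1 Upper Bounds

Bias may cause the best action to be eliminated. The resulting loss grows only linearly in the layer index.

**Lemma 3.** *On the event of Lemma 2, every action in $\mathcal A_{t,\ell}$ has regret at most $2^{3-\ell}+2(\ell-1)b$.*

Combining this with the layer sizes from Lemma 1 gives a bound for any sparse linear model.

**Theorem 2.** *Suppose Assumption 1 holds, there are at most $A$ actions per round, and (1) holds for $s$-sparse features. With probability at least $1-\delta$, Algorithm 1 satisfies*
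$$\mathrm{Reg}(T)\le12\sqrt{\Lambda^3dST\iota}+2S\big((1+\Lambda)\varepsilon T+\|\theta\|_\infty\big)+4.$$

For fixed $s$ and bounded $\theta$, this is $\big(\sqrt{dT\ln(2A/\delta)}+\varepsilon T\big)(dT)^{o(1)}$. Balancing learning against discretization yields our main result.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with $N=\lceil T^{1/(2\beta+g)}\rceil$ and $\delta=1/T$ satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le(1+L)\,T^{\frac{\beta+g}{2\beta+g}}\exp\big(C(\ln T)^{1-1/(4s^2)}\big),$$
*where $C$ depends only on $p,g,\beta$.*

### 4.2 Lower Bounds

Part (a) below is the classical bump construction (Kleinberg, 2004), included to complete the minimax statement. Part (b) concerns the subpolynomial factor in Theorem 2.

**Theorem 4.**

*(a) For fixed $p,g,\beta$ and $L>0$, every policy has expected regret $\Omega(T^{\frac{\beta+g}{2\beta+g}})$ on some instance satisfying Assumptions 1 and 2.*

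*(b) There is $c>0$ with the following property. For all large $d$ and all $T\ge d^2$, there are $\varepsilon>0$ and a set of at most $d^2$ actions with $3$-sparse binary features. On some instance satisfying Assumption 1 and (1), with $\|\theta\|_\infty\le1$, any given policy has expected regret at least*
$$e^{c\sqrt{\ln d}}\big(\sqrt{dT}+\varepsilon T\big).$$

For (b), we place a unit reward on one edge of a hypergraph with no short cycles. Its effect on neighboring edges is canceled by weights that halve at each step, until the remainder is hidden by the misspecification.

## 5 Discussions

### 5.1 Pricing against Several Reference Points

Suppose a price $\pi\in[0,1]$ sells with probability $\sum_{i=1}^pf_i(\pi-c_{t,i})$. The $f_i$ are unknown Lipschitz functions, and the offsets $c_{t,i}\in[0,1]$ are observed and exogenous. They may be competitors' prices or the mean valuations of customer segments.

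Taking $u_i=\pi$ and $z_i=(1+\pi-c_{t,i})/2$, Theorem 3 gives regret $T^{2/3+o(1)}$ for any sequence of offsets. The case $p=1$ is the demand model of Gong et al. (2024) with a known valuation function.

### 5.2 Noiseless Pricing with Additive Valuations

Now let contexts $z_t\in([0,1]^g)^p$ be fixed in advance and revealed one at a time. The buyer's valuation is $v_t=\sum_if_i(z_{t,i})\in[0,1]$. The seller posts $\pi_t\ge0$ and observes only $o_t=\mathbb I\{v_t\ge\pi_t\}$. The regret is $\sum_t(v_t-\pi_to_t)$.

For general Lipschitz valuations of $pg$ variables, Mao et al. (2018) obtain exponent $pg/(pg+1)$. The shallow-cut method of Cohen et al. (2020), applied to our features, gives $2g/(\beta+g)$.

Gong et al. (2024) use the known fact that a uniformly random price gives an unbiased observation of a valuation. We apply it in every layer, on an interval supplied by the previous layer. The noise then shrinks with the target accuracy, so each layer needs only $d\,T^{o(1)}$ observations.

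**Theorem 5.** *Under Assumption 2 with fixed, known $L\ge1$, the minimax expected regret of this pricing problem is $T^{\frac{g}{\beta+g}+o(1)}$.*

## 6 Conclusion

A fixed number of additive components has the same minimax regret exponent as one component, both in contextual bandits and in noiseless pricing. The guarantees are asymptotic: the $o(1)$ terms decay slowly, and we make no claim about practical horizons.

Several questions remain. The factor in Theorem 2 is larger than the lower bound in Theorem 4(b), and we do not know whether Theorem 3 holds with logarithmic factors. Our analysis also does not cover a growing number of components, or action sets that react to past rewards.

## References

- Althöfer, Das, Dobkin, Joseph and Soares (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.*
- Arora, Barak and Steurer (2010). Subexponential algorithms for unique games and related problems. *FOCS*.
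- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Cai and Pu (2022). Stochastic continuum-armed bandits with additive models: minimax regrets and adaptive algorithm. *Ann. Statist.*
- Chu, Li, Reyzin and Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Cohen, Lobel and Paes Leme (2020). Feature-based dynamic pricing. *Management Sci.*
- Dong and Yang (2023). Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998.
- Du, Kakade, Wang and Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Foster and Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Gong, You and Zhang (2024). Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184.
- Gong, Zhang, Miao and Zhang (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
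- Kleinberg (2004). Nearly tight bounds for the continuum-armed bandit problem. *NIPS*.
- Komlós and Szemerédi (1996). Topological cliques in graphs II. *Combin. Probab. Comput.*
- Kwapień and Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
- Lattimore, Szepesvári and Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liu, Wang and Singh (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
- Mao, Paes Leme and Schneider (2018). Contextual pricing for Lipschitz buyers. *NeurIPS*.
- Maran and Szepesvári (2025). Beyond least squares: uniform approximation and the hidden cost of misspecification. *NeurIPS*.
- Maran and Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Nash (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*
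- Russo and Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NIPS*.
- Schild, Rao and Srivastava (2018). Localization of electrical flows. *SODA*.
- Stone (1985). Additive regression and other nonparametric models. *Ann. Statist.*
- Takemura, Ito, Hatano, Sumita, Fukunaga, Kakimura and Kawarabayashi (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.
- Xu (1992). Iterative methods by space decomposition and subspace correction. *SIAM Rev.*

# Appendix

## A Proof of Theorem 1

Notation in this section is local, and implicit constants depend only on $s$. We may assume $n\ge n_0(s)$. Smaller $n$ are covered by applying the result at $n_0(s)$ and enlarging $C_s$. Put
$$\nu=\frac1{4s^2},\quad\lambda=\ln n,\quad k=\lceil\lambda^\nu\rceil,\quad w=e^{\sqrt\lambda},\quad a=(16k)^{1-s},\quad q=\Big\lceil\frac{3\ln(2\lambda)}a\Big\rceil,$$
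$$m=\big\lceil d\exp(2^{s+2}\lambda^{1-\nu})\big\rceil\le n^2,\qquad B=2^{s+2}(1+\log_2m).$$
Since $\sqrt\lambda\,q^{2s}=O(\lambda^{1-1/(2s)}\ln^{2s}\lambda)$, every fixed constant $C$ satisfies, for large $n$,
$$w^{(Cq^2)^s}\le\exp(\lambda^{1-\nu}). \tag{4}$$

We show that one of the first $m$ vectors is $(\exp(\lambda^{1-\nu}),1/n)$-spanned by its predecessors. Write $x_e=\sum_{i=1}^s\alpha_{e,i}\mathbf e_{j_i(e)}$ with $|\alpha_{e,i}|\le1$, padding with zero coefficients if necessary. The letters $I,J,K$ denote nonempty subsets of $[s]$.

### A.1 Expanding Partitions

Given a partition for each $I$, we call its parts *$I$-cells* and their unions *$I$-sets*. Let $\mu_C$ be the uniform distribution on a cell $C$.

**Lemma 4.** *There are a nonempty $G\subseteq[m]$ and a partition of $G$ for each $I$ such that:*

1. *$j_i$ is constant on $\{i\}$-cells, and $I$-cells refine $K$-cells when $I\subseteq K$.*
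2. *Every cell has at least $\exp(\lambda^{1-\nu})$ elements.*
3. *For an $I$-set $S$ and a $J$-set $S'$ inside an $(I\cup J)$-cell $C$,*
$$\mu_C(S\cap S')\le B\,\mu_C(S\cup S')^{1+1/k}.$$

*Proof.* For $F\subseteq[m]$, join $e,e'\in F$ if $j_i(e)=j_i(e')$ for some $i\in I$. Call the connected components $I$-components, and let $\kappa_I(F)$ be their largest size. Choose a nonempty $F$ maximizing $|F|\prod_I\kappa_I(F)^{-1/k}$, and write $\kappa_I=\kappa_I(F)$.

Comparison with $[m]$ gives $|F|\ge m^{1-2^s/k}$. There are at most $d$ components for each $I$, so $\kappa_I\ge|F|/d$. Each $\kappa_I(\cdot)$ is monotone, so maximality also gives
$$F'\subseteq F,\quad\kappa_K(F')\le x\kappa_K\quad\Longrightarrow\quad|F'|\le x^{1/k}|F|. \tag{5}$$

Start with $G=F$. At all times, the cells are the nonempty intersections of $G$ with the components of $F$. While some $I$-set $S$ and $J$-set $S'$ satisfy
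$$|S\cap S'|>B\,|S\cup S'|\big(|S\cup S'|/\kappa_{I\cup J}\big)^{1/k}, \tag{6}$$
delete $S\cup S'$ from $G$. Call $S\cap S'$ the core of this deletion.

Inequality (6) forces $|S\cup S'|<\kappa_{I\cup J}$. Group the deletions by $K=I\cup J$ and by the integer $j\ge0$ with $2^{-j-1}<|S\cup S'|/\kappa_K\le2^{-j}$. There are at most $2^s(1+\log_2m)$ groups.

A deletion removes every remaining element that shares a value $j_i$, $i\in K$, with its core. Hence different cores in one group share no such value. Their union $F'$ has $\kappa_K(F')\le2^{-j}\kappa_K$. By (5) and (6), the group deletes at most $2^{(j+1)/k}|F'|/B\le2|F|/B$ elements. At least half of $F$ therefore survives.

Property 1 holds by construction. Property 3 holds because (6) now fails and $|C|\le\kappa_{I\cup J}$. Finally, take $I=J$ and $S=S'=C$ in the failure of (6). This gives
$$|C|\ge\frac{\kappa_I}{B^k}\ge\frac{m^{1-2^s/k}}{dB^k}\ge\exp\big(2^{s+1}\lambda^{1-\nu}-k\ln B\big)\ge\exp(\lambda^{1-\nu}).\qquad\blacksquare$$

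### A.2 Products of Local Operators

Let $E_I$ be the $G\times G$ matrix that averages over $I$-cells. A *chain* is a product $E_{I_1}\cdots E_{I_j}$, and its *label* is $I_1\cup\dots\cup I_j$. A chain with label $K$ is doubly stochastic and block diagonal along $K$-cells.

**Lemma 5.** *Consider a product of $q$ chains, each with label $K$. Its rows and columns indexed by a $K$-cell $C$ have squared Euclidean norm at most $w/|C|$.*

*Proof.* Means and inner products below are taken under $\mu_C$.

*Step 1: one chain.* Let $c_\ell=(16k)^{1-\ell}$ and $B_\ell=12^\ell B$. Let $Q$ be a chain with label $K$, where $|K|\le\ell$. We claim that
$$\langle\psi,Q\phi\rangle\le B_\ell\,x^{1+c_\ell} \tag{7}$$
whenever $\phi,\psi:C\to[0,1]$ have means at most $x\in(0,1]$.

Let $E_JQ'$ be the shortest suffix of $Q$ with label $K$. The preceding factors can be absorbed into $\psi$, since they preserve its mean and keep its values in $[0,1]$. If $J=K$, the left side of (7) is at most $x^2$. This covers $\ell=1$.

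Otherwise $Q'$ has a label $I\subsetneq K$ with $I\cup J=K$, and we use induction. Define
$$\tau=x^{c_\ell},\quad\sigma=x^{1/(8k)},\quad S'=\{E_J\psi>\tau\},\quad\chi=E_I(\phi+\mathbb I_{S'}),\quad S=\{\chi>\sigma\}.$$
By Markov's inequality, $\chi$ has mean at most $2x/\tau$ and $\mu_C(S\cup S')\le3x/(\tau\sigma)$. Moreover,
$$\langle E_J\psi,Q'\phi\rangle\le\tau x+\langle\mathbb I_{S'},Q'\phi\rangle.$$

On an $I$-cell outside $S$, induction bounds the average of $\mathbb I_{S'}Q'\phi$ by $B_{\ell-1}\sigma^{c_{\ell-1}}\chi=B_{\ell-1}\tau^2\chi$. These cells contribute at most $2B_{\ell-1}\tau x$. By Lemma 4, the cells inside $S$ contribute at most
$$\mu_C(S\cap S')\le9Bx^{1+1/k}(\tau\sigma)^{-2}\le9B\tau x.$$
Adding the three bounds proves (7).

*Step 2: iteration.* Let $\eta=(1+a)/(2+a)$, and recall that $c_s=a$. For two sets of measures $x\le x'$, in either order, (7) gives
$$\langle\mathbb I_{S'},Q\mathbb I_S\rangle\le\min\{x,B_sx'^{\,1+a}\}\le B_s(xx')^\eta.$$
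The last step takes a geometric mean with weights $\eta$ and $1-\eta$.

Suppose $\phi\ge0$ has mean $1$ and second moment at most $h$. The same holds for $Q\phi$. Both functions exceed a level $u$ on a set of measure at most $\min(1/u,h/u^2)$. Integrating over level sets yields
$$\langle Q\phi,Q\phi\rangle\le B_s\Big(\int_0^\infty\min(1/u,h/u^2)^\eta\,du\Big)^2\le\frac{36B_s}{a^2}\,h^{2/(2+a)}.$$

Start from $\phi=|C|\,\mathbb I_{\{e\}}$, whose second moment is $|C|\le e^{2\lambda}$. After $q$ chains, the logarithm of the second moment is at most
$$2\lambda e^{-aq/3}+\frac3a\ln\frac{36B_s}{a^2}=O(k^{s-1}\ln\lambda)\le\sqrt\lambda.$$
This is the column bound. Transposition gives the row bound. $\blacksquare$

Fix $h\ge w$. A *letter of height $h$ with label $I$* is a matrix $H$ with $\|H\|\le1$ and $|H|\le hE_I$. A *word* is a product of letters, labeled by the union of their labels. The next bound does not depend on the length of the word.

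**Lemma 6.** *Every row of a word in letters of height $h$ has $\ell_1$ norm at most $h^{(7q)^s}$.*

*Proof.* Let $h_\ell=h^{(7q)^\ell}$. We show by induction that a word $W$ with label $K$, $|K|\le\ell$, satisfies $|W|\le h_\ell Q$ for some chain $Q$ with label $K$. For $\ell=0$, the word and the chain are empty products.

Cut $W$ from the left into minimal pieces with label $K$, and attach any remainder to the last piece. Each piece consists of one letter and at most two words with smaller labels. It is therefore dominated entrywise by $h_{\ell-1}^3$ times a chain with label $K$.

If there are at most $2q$ pieces, multiply these bounds. Otherwise write $W=W_1W_2W_3$, where $W_1$ and $W_3$ have $q$ pieces each. Lemma 5 bounds the rows of $W_1$ and the columns of $W_3$. Since $\|W_2\|\le1$, Cauchy–Schwarz gives $|W|\le h_{\ell-1}^{6q}wE_K\le h_\ell E_K$.

Chains have row sums $1$, which proves the lemma. $\blacksquare$

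### A.3 Low-Rank Regression on Earlier Rows

Online ridge regression uses only earlier rows, but its prediction operator may have high rank. We need an operator that is also of low rank and small norm.

**Lemma 7.** *Let $r\ge1$ and $w^3r\le c\le n^2$. Let $U$ be a $c\times c$ matrix of rank at most $r$, with $\|U\|\le1$ and squared row norms at most $wr/c$. There is a strictly lower triangular $H$ with*
$$\|H\|\le\lambda^2,\qquad\|(\mathrm{Id}-H)U\|\le\lambda^2/w,\qquad\operatorname{rank}H\le\lambda^2r,\qquad|H_{ee'}|\le(wr)^7/c.$$

*Proof.* Take the Cholesky factorization $\mathrm{Id}+w^2UU^\top=LL^\top$. Write $L=D+N$, with $D$ diagonal and $N$ strictly lower triangular. Then $\|L^{-1}\|\le1$ and $\|L^{-1}U\|\le1/w$.

For an interval $V$ of indices, let $L_V$ be the principal submatrix of $L$. Its inverse is a submatrix of $L^{-1}$, so all its singular values are at least $1$. Put $\varphi=w^3r$. The rows of $L$ have squared norm at most $1+\varphi/c\le2$, so $1\le D_{ee}\le\sqrt2$.

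For $V=\{e,\dots,c\}$, the matrix $L_VL_V^\top-\mathrm{Id}$ is positive semidefinite with diagonal at most $\varphi/c$. For $e'>e$, its $(e',e)$ entry is $N_{e'e}D_{ee}$. Hence $|N_{e'e}|\le\varphi/c$, and all rows and columns of $N$ have norm at most $\varphi/\sqrt c$.

Bisect $[c]$ recursively. Each interval $V$ that is split defines a block $N^V$ of $N$, with rows in its later half and columns in its earlier half. These blocks tile the strict lower triangle. In each block, discard the singular components of size at most $2$. Call the resulting matrix $\widetilde N$, and set
$$H=\widetilde NL^{-1}.$$
This matrix is strictly lower triangular.

*Norms.* Blocks at one depth use disjoint rows and disjoint columns, so $\|N-\widetilde N\|\le2\lceil\log_2c\rceil=O(\lambda)$. The first two bounds follow from $\mathrm{Id}-H=(D+N-\widetilde N)L^{-1}$.

*Rank.* Since $N^V$ is a submatrix of $L_V$, it has at most $\log_2\det L_V$ singular values above $2$. At one depth, these numbers sum to at most
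$$\log_2\det L\le\tfrac r2\log_2(1+w^2).$$
Summing over depths gives $\operatorname{rank}H=O(r\lambda^{3/2})\le\lambda^2r$.

*Entries.* Truncation multiplies each block on the right by a projection, so it does not increase row norms. Also $\widetilde N^V=N^V(\widetilde N^V)^+N^V$, where the pseudoinverse has norm at most $1/2$. Thus the entries of $\widetilde N$ are at most $\varphi^2/c$ in absolute value. The identity
$$H=\widetilde ND^{-1}-\widetilde NL^{-1}ND^{-1}$$
now gives $|H_{ee'}|\le2\varphi^2/c\le(wr)^7/c$. $\blacksquare$

### A.4 Completing the Proof

Order $G$ as in the original sequence, and let $X$ have rows $x_e$, $e\in G$. The *$I$-rank* of a matrix is the largest rank of its restriction to the rows of one $I$-cell. It is subadditive. It does not increase under right multiplication, or under left multiplication by a matrix that is block diagonal along $I$-cells.

We maintain a lower triangular matrix $M$, numbers $r_I\ge1$ and a decomposition
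$$MX=\sum_IY_I,\qquad I\text{-rank}(Y_I)\le r_I.$$
Initially $M=\mathrm{Id}$ and all $r_I=1$. The matrix $Y_{\{i\}}$ has rows $\alpha_{e,i}\mathbf e_{j_i(e)}$, and the other terms vanish. Every term has norm at most $\sqrt m\le n$.

**One step, for a set $J$.** For each $I$, let $P_I$ be block diagonal along $I$-cells. Its block on $C$ is the orthogonal projection onto the column space of $Y_I$ restricted to $C$.

Let $Z$ be the diagonal $0$–$1$ matrix that masks row $e$ if $(P_I)_{ee}>wr_I/|C|$ for some $I$, where $C$ is the $I$-cell of $e$. Each block of $P_I$ has trace at most $r_I$, so at most $2^s|G|/w$ rows are masked. Put $U_I=ZP_I$. Then
$$ZY_I=U_IY_I,\qquad\|U_I\|\le1,\qquad|U_IU_I^\top|\le wr_IE_I.$$

Apply Lemma 7 to each block of $U_J$, and assemble the results into $H$. The required cell size is verified below. Replace $M$ by $(\mathrm{Id}-H)ZM$. Distribute each matrix $(\mathrm{Id}-H)U_IY_I$ among the new terms as follows.

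1. If $I\supseteq J$, assign all of it to $I$. Its $I$-rank is at most $r_I$. When $I=J$, its norm is at most $\lambda^2\|Y_J\|/w$.
2. If $I\subsetneq J$, assign $U_IY_I$ to $I$ and $-HU_IY_I$ to $J$.
3. If $I$ and $J$ are incomparable, put $K=I\cup J$. On each $K$-cell, let $\Pi$ project onto the right singular vectors of $HU_I$ with singular value above $1/w$. Assign $U_IY_I$ to $I$, $-HU_I\Pi Y_I$ to $K$, and $-HU_I(\mathrm{Id}-\Pi)Y_I$ to $J$. The last matrix has norm at most $\|Y_I\|/w$.

In case 3, let $r$ be the largest $r_{I'}$ with $|I'|<|K|$. Then
$$|HU_IU_I^\top H^\top|\le(wr)^{15}E_JE_IE_J.$$
By Lemma 5, the $2q$-th power of $HU_IU_I^\top H^\top$ has trace at most $(wr)^{30q}w$ on each $K$-cell. The rank of $\Pi$ on that cell is therefore at most $w^{4q+1}(wr)^{30q}\le(wr)^{35q}$.

The contributions to $J$ from other sets add up to $H$ times one matrix, so together they have $J$-rank at most $\lambda^2r_J$. The decomposition is thus maintained by the updates
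$$r_J\leftarrow(1+\lambda^2)r_J,\qquad r_K\leftarrow r_K+2^s\Big(w\max_{|I|<|K|}r_I\Big)^{35q}\quad(K\supsetneq J). \tag{8}$$

**Sweeps.** A sweep performs one step for every $J$, in nondecreasing order of $|J|$. We perform $\lceil8\sqrt\lambda\rceil\le9\sqrt\lambda$ sweeps.

**The ranks stay small.** Since $q\ge3\ln\lambda$, for large $n$ we have
$$w(1+\lambda^2)^{9\sqrt\lambda}\big(1+9\cdot4^s\sqrt\lambda\big)\le w^{7q}.$$
Singletons receive only the multiplicative update in (8), so $wr_{\{i\}}\le w^{7q}$ throughout. If $wr_I\le R'$ throughout for all $|I|<|K|$, then (8) gives $wr_K\le w^{7q}(R')^{35q}$. Induction on $|K|$ yields
$$wr_K\le w^{(50q)^{|K|}}\le R:=w^{(50q)^s}.$$
By (4) and Lemma 4, every cell has at least $w^2R\ge w^3r_J$ elements. This justifies each use of Lemma 7.

**The residual vanishes.** A step increases $\max_I\|Y_I\|$ by a factor of at most $2^s(1+\lambda^2)\le\lambda^3$. It does not increase $\|Y_I\|$ unless $I\supseteq J$. The new term $Y_J$ has norm at most
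$$\lambda^3\max\Big\{w^{-1}\max_I\|Y_I\|,\ \max_{I\subsetneq J}\|Y_I\|\Big\}.$$

Suppose all terms have norm at most $\omega$ when a sweep starts. After $j$ steps, all have norm at most $\lambda^{3j}\omega$, and those already processed have norm at most $\lambda^{3j}\omega/w$. This follows by induction on $j$, because all proper subsets of $J$ precede $J$ and no proper superset does.

Each sweep therefore multiplies the largest norm by at most $\lambda^{3\cdot2^s}/w\le w^{-1/2}$. At the end,
$$\|MX\|\le2^sn\,w^{-4\sqrt\lambda}=2^sn^{-3}\le1/n.$$

**The coefficients are light.** Expand the product of the factors $(\mathrm{Id}-H)Z$. Each $H/\lambda^2$ is a letter of height $R^7$, and remains one when multiplied by masks. By Lemma 6 and (4), every row of $M$ has $\ell_1$ norm at most
$$(1+\lambda^2)^{9\cdot2^s\sqrt\lambda}\,R^{7(7q)^s}\le\exp(\lambda^{1-\nu}).$$

The fraction of rows ever masked is at most $9\cdot4^s\sqrt\lambda/w<1$. Choose a row $e$ that is never masked. Every $H$ is strictly lower triangular, so $M$ is lower triangular with $M_{ee}=1$. Row $e$ of $MX$ gives
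$$\Big\|x_e+\sum_{e'\in G,\ e'<e}M_{ee'}x_{e'}\Big\|_2\le1/n.$$
This proves Theorem 1. $\blacksquare$

## B Remaining Proofs

### B.1 Proofs for Section 3

*Proof of Lemma 1.* We use the binning argument of Russo and Van Roy (2013). Keep $j=\lceil\Lambda^2/\gamma^2\rceil$ bins, and place each new round in a bin that does not $(\Lambda,\zeta)$-span its vector.

Such a bin exists. Otherwise, average the $j$ coefficient vectors. The average satisfies (2). The supports are disjoint, so its squared Euclidean norm is at most $\Lambda^2/j\le\gamma^2$. It would therefore be a $\gamma$-certificate.

By Theorem 1, each bin has fewer than $d\Lambda$ members. $\blacksquare$

*Proof of Lemma 2.* Draw an independent copy $\xi^\ell_{t,a}$ of the noise for each layer $\ell$. Let a round that ends in layer $\ell$ receive this copy. The layer and action are chosen before the reward is seen, so the law of the process is unchanged.

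The test in layer $\ell$ uses feature vectors from $\Psi^\ell$, but none of their rewards. By induction on $t$, the sets $\mathcal A_{t,\ell}$, the rounds and actions in $\Psi^\ell$, and all layer-$\ell$ certificates are functions of the noise copies for layers below $\ell$.

Condition on those copies. For each certificate, $\sum_\tau y_\tau\xi^\ell_{\tau,a_\tau}$ is $\gamma_\ell$-sub-Gaussian. It exceeds $2^{-\ell}$ in absolute value with probability at most $2e^{-\iota/2}=\delta/(AST)$. A union bound and (3) finish the proof. $\blacksquare$

### B.2 Proofs for Section 4.1

*Proof of Lemma 3.* The case $\ell=1$ follows from $|\mu|\le1$. Let $\mu^*_\ell$ be the largest mean in $\mathcal A_{t,\ell}$.

If an action attaining $\mu^*_\ell$ is eliminated, the empirical maximizer beats its estimate by more than $2^{1-\ell}$. By Lemma 2, that maximizer has mean at least $\mu^*_\ell-2b$. In all cases, $\mu^*_{\ell+1}\ge\mu^*_\ell-2b$.

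Lemma 2 and the elimination rule also show that every $a\in\mathcal A_{t,\ell+1}$ has
$$\mu(a)\ge\mu^*_\ell-2^{2-\ell}-2b\ge\mu^*_1-2^{2-\ell}-2\ell b.\qquad\blacksquare$$

*Proof of Theorem 2.* Lemma 1 gives $|\Psi^\ell|\le2\cdot4^\ell\iota d\Lambda^3$. Hence $2^{-\ell}|\Psi^\ell|\le\sqrt{2\iota d\Lambda^3|\Psi^\ell|}$. By Lemma 3 and Cauchy–Schwarz,
$$\mathrm{Reg}(T)\le8\sum_{\ell=1}^S2^{-\ell}|\Psi^\ell|+2^{2-S}T+2SbT\le8\sqrt{2\iota d\Lambda^3ST}+4+2SbT.$$
Substitute $b$ from (3). $\blacksquare$

*Proof of Theorem 3.* The choice of $N$ makes both $\sqrt{dT}$ and $N^{-\beta}T$ of order at most $T^{\frac{\beta+g}{2\beta+g}}$. Also $\ln(dT)$, $S$ and $\iota$ are $O(\ln T)$. Apply Theorem 2. The failure event contributes at most $2$ in expectation, and thinning the action sets contributes $O(L)$. $\blacksquare$

### B.3 Proofs for Section 4.2

**Lemma 8.** *Consider $m\ge4$ fixed actions with standard Gaussian noise. In instance $e$, action $e$ has mean $\Delta\le\frac14\sqrt{m/T}$ and the others have mean $0$. Every policy has expected regret at least $\Delta T/2$ on some instance.*

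*Proof.* When all means are zero, some action $e$ is played at most $T/m$ times in expectation. The Kullback–Leibler divergence from this law to the law under instance $e$ is at most $\Delta^2T/(2m)\le1/32$. By Pinsker's inequality, under instance $e$ the action is played at most $T/m+T/8\le T/2$ times in expectation. $\blacksquare$

*Proof of Theorem 4(a).* Let $N=\lceil T^{1/(2\beta+g)}\rceil+3$, and set all components except $f_1$ to zero. The actions have $u_1=1$ and $z_1$ at the centers of the $N^g$ cubes. Let $f_1$ be a smooth bump of height $\Delta=cN^{-\beta}$, centered in and supported inside one cube. For a small constant $c$, Assumption 2 and the condition of Lemma 8 hold. The regret is at least $\Delta T/2$. $\blacksquare$

*Proof of Theorem 4(b).* Let $j=\lfloor\frac13\sqrt{\log_2d}\rfloor\ge2$ and $D=4^j$. Build a $3$-uniform hypergraph on $[d]$ greedily. Add a triple whenever its vertices have degree below $D$ and pairwise distance at least $2j+2$.

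A ball of radius $2j+1$ has at most $(3D)^{2j+1}\le d/4$ vertices. When the process stops, at most $d/2$ vertices therefore have degree below $D$. The number of edges satisfies $Dd/6\le m\le d^2$, and every cycle has at least $2j+3$ edges. The actions are the edges, with their indicator vectors $x_e$ as features.

For an edge $e$, define
$$\theta_e(v)=\tfrac13\big(-\tfrac12\big)^{\operatorname{dist}(v,e)}\,\mathbb I\{\operatorname{dist}(v,e)\le j\}.$$
Then $\theta_e^\top x_e=1$. Let $e'\ne e$ have its nearest vertex at distance $i$ from $e$.

If $i\le j$, its other two vertices are at distance $i+1$, because a second vertex at distance $i$ would close a cycle of at most $2i+2$ edges. Hence $\theta_e^\top x_{e'}=0$ for $i<j$, and $|\theta_e^\top x_{e'}|\le2^{-j}$ for $i=j$. For $i>j$ the product is zero.

Take $\Delta=\frac14\sqrt{m/T}$ and $\varepsilon=2^{-j}\Delta$. Instance $e$ of Lemma 8 satisfies (1) with $\theta=\Delta\theta_e$. Some instance has regret at least $\sqrt{mT}/8$, whereas $\sqrt{dT}+\varepsilon T\le3\cdot2^{-j}\sqrt{mT}$. The ratio is at least $2^j/24$. $\blacksquare$

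### B.4 Proofs for Section 5

*Proof of Theorem 5.*

*The policy.* Use the features of Section 3.1 with $u_i=1$ and $N=\lceil T^{1/(\beta+g)}\rceil$. Since $L$ is known, (3) provides a known bias bound $b=T^{-\frac\beta{\beta+g}+o(1)}$. For large $T$, set
$$S=\lfloor\log_2(1/b)\rfloor-1,\qquad\gamma^{-2}=32\ln(2ST^2).$$

In round $t$, start from $\hat v_{t,0}=1/2$ and visit layers $\ell=1,\dots,S$. If $x_t$ has a $\gamma$-certificate from $\Psi^\ell$, take the least-norm one, set $\hat v_{t,\ell}=\sum_\tau y_\tau r_\tau$ and continue.

Otherwise, draw $\pi$ uniformly from the interval $\hat v_{t,\ell-1}\pm2^{1-\ell}$ and post $\max(\pi,0)$. Add $t$ to $\Psi^\ell$, record
$$r_t=\hat v_{t,\ell-1}+2^{1-\ell}(2o_t-1),$$
and end the round. If all layers are passed, post $\max(\hat v_{t,S}-2^{-S},0)$.

*Upper bound.* Layer memberships and certificates depend only on the contexts. We show by induction on $\ell$ that all computed estimates satisfy $|\hat v_{t,\ell}-v_t|\le2^{-\ell}$, outside an event of total probability at most $1/T$. The case $\ell=0$ is immediate.

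Condition on the random draws in layers below $\ell$, and suppose the claim holds for $\ell-1$. The records $r_\tau$, $\tau\in\Psi^\ell$, are then independent. Each has mean $v_\tau$ and lies in an interval of length $2^{2-\ell}$. By Hoeffding's inequality, the noise in a layer-$\ell$ estimate exceeds $2^{-\ell-1}$ with probability at most $2e^{-1/(32\gamma^2)}=1/(ST^2)$. Its bias is at most $b\le2^{-\ell-1}$. A union bound completes the induction.

On this event, a round that passes all layers makes a sale and loses at most $2^{1-S}\le8b$. Lemma 1 bounds the number of other rounds. The expected regret is at most
$$S\lceil\Lambda^2/\gamma^2\rceil d\Lambda+8bT+1=T^{\frac g{\beta+g}+o(1)}.$$

*Lower bound.* Let $N=\lfloor T^{1/(\beta+g)}\rfloor$, and set all components except $f_1$ to zero. Let $f_1$ be $1/2$ plus, independently in each cube with probability $1/2$, a centered smooth bump of height $\Delta=cN^{-\beta}$. Assumption 2 holds for small $c$. Present each center $j=\lfloor T/N^g\rfloor$ times, and fill any remaining rounds arbitrarily. Then $j\Delta=\Omega(1)$.

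Fix a cube and condition on the other bumps. Consider the event that the seller posts a price above $1/2$ in one of that cube's $j$ rounds. Its probability $\rho$ is the same with and without the bump, because the feedback is identical until the event occurs.

Without the bump, this event costs at least $1/2$. With the bump, its complement costs at least $j\Delta$. The cube therefore contributes at least $\rho/4+(1-\rho)j\Delta/2=\Omega(1)$ expected regret. Summing over the $N^g$ cubes gives $\Omega(T^{\frac g{\beta+g}})$. $\blacksquare$
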